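\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Cumulant Shift Rule for the T-exponential of Isotropic White Noise:
a Short Proof, with the Non-Gaussian Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the time-ordered exponential of an isotropic $\delta$-correlated
real matrix process whose cumulant function $w$ is finite everywhere. Il'yn,
Sirota and Zybin found by functional integration that its Iwasawa variables
have the cumulant function $w(\eta+\eta_0)-w(\eta_0)$, where $\eta_0$ is a
fixed diagonal matrix. We obtain the shift by $\eta_0$ from one integration by
parts on the rotation group, with no functional integral and no Jacobian.

The argument is rigorous and covers non-Gaussian processes, for which the
formula acquires an explicit remainder. The remainder vanishes identically if
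and only if the traceless symmetric part of the process is Gaussian. Thus the
uncorrected formula is false in general. For traceless processes it gives the
Lyapunov spectrum up to an error of fourth order in the size of the jumps.

{\small Keywords: Lyapunov exponents, random matrices, T-exponential, Iwasawa
decomposition, L\'evy processes}
\end{abstract}

\section{Introduction}

The stretching of material lines in a random flow, like many other
multiplicative phenomena, is described by a linear equation
$\partial_tQ=QA$ with a random $N\times N$ matrix $A(t)$. The values of $A$
at different times do not commute, so the growth rates of $Q$ can seldom be
found explicitly.

For isotropic Gaussian white noise they were found in \cite{LJ,Bax,New}, and
later by functional integration in \cite{GK}. Il'yn, Sirota and Zybin
\cite{ISZ} extended the functional method to the non-Gaussian processes needed
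in turbulence. They pass from $A$ to the matrix $X$ that represents it in a
moving orthonormal frame. Their main result is the following \emph{shift rule}
for the cumulant functions $w$ of $A$ and $w^{(X)}$ of $X$:
\begin{equation}\label{shift}
w^{(X)}(\eta)=w(\eta+\eta_0)-w(\eta_0),\qquad
(\eta_0)_{kp}=\frac{2k-1-N}{2}\,\delta_{kp}.
\end{equation}
The Lyapunov spectrum and the higher correlators follow by differentiation.
The derivation rests on a functional Jacobian, which was recalculated by
discretization in \cite{IKSZ}.

Here we give a direct proof of a corrected form of (\ref{shift}). We cut time
into short cells. By isotropy the pieces of $X$ in different cells are
independent, so one cell suffices. Within a cell, a second-order Taylor
expansion and an integration by parts produce the shift. The proof occupies
Sections 3--5. It uses no determinants and no stochastic calculus.

A correction cannot be avoided: \emph{in the generality claimed in \cite{ISZ},
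the rule (\ref{shift}) is false.} For every isotropic $\delta$-process with
finite $w$ we prove it with an explicit remainder, and we show that the
remainder vanishes identically just when the strain, i.e.\ the traceless
symmetric part of $A$, is Gaussian (Theorem~\ref{main}). Section 6.2 gives a
counterexample that does not depend on how the noise is smoothed. It also
justifies the third-order non-Gaussian formulas of \cite{ISZ} for traceless
processes, up to a fourth-order error (Theorem~\ref{third}).

Several ingredients are known. The Iwasawa variables are those of \cite{ISZ}.
The reduction of an isotropic product to one factor, followed in the Gaussian
case by an expansion in the time step, is Newman's method \cite{New}; the
one-factor formula also appears in \cite[Sec.~6]{ISZ2}. Our integration by
parts is an infinitesimal form of the classical transformation law of Haar
measure under the Iwasawa decomposition \cite[Ch.~I, \S5]{Hel}, where $\eta_0$
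is the half-sum of the positive roots. Related identities for isotropic flows
are given in \cite{SIKZ}. For diagonal $\eta$, the corrected formula is a
counterpart of Gangolli's L\'evy--Khintchine formula on symmetric spaces
\cite{Gan}; see also \cite{Liao}. We use none of that theory, and we treat all
the entries of $X$.

\section{T-exponential of a $\delta$-process}

All matrices are real and $N\ge2$. We write
$\eta\cdot B=\sum\eta_{ij}B_{ij}$ and $|B|^2=B\cdot B$. We call $A$ an
\emph{isotropic $\delta$-process} if its integrals over disjoint intervals are
independent and
\begin{equation}\label{w}
\Big\langle\exp\Big(\eta\cdot\int_t^{t+h}\!A\,dt'\Big)\Big\rangle
=e^{hw(\eta)},\qquad w(O\eta O^T)=w(\eta)\quad\forall\,O\in SO(N).
\end{equation}
Throughout, $w$ is assumed finite for all $\eta$, as it tacitly is in
\cite{ISZ}.

Such an $A$ is a generalized function, so the equation
\begin{equation}\label{Q}
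\partial_tQ=QA,\qquad Q(0)=\hat1
\end{equation}
needs an interpretation. We choose one that keeps the ordinary rules of
calculus, on which \cite{ISZ} relies. Let $B_j$ be the integral of $A$ over
the cell $[(j-1)h,jh)$. On this cell we replace $A$ by its mean $B_j/h$, so
that $Q(nh)=e^{B_1}\cdots e^{B_n}$, and at the end we let $h\to0$. For
Gaussian noise this is the Stratonovich convention.

We need two textbook facts about the additive L\'evy process $\int_0^tA\,dt'$.
The first is the L\'evy--Khintchine formula \cite[Thms.~8.1, 25.17]{Sato}:
\begin{equation}\label{LK}
w(\eta)=q(\eta)+\int\big(e^{\eta\cdot B}-1-\eta\cdot B\big)\,\nu(dB).
\end{equation}
Here $q$ is a polynomial of degree at most two, and the measure $\nu$ gives
the rate of kicks $B\,\delta(t-t')$, $B\ne0$, in $A$. It is unique, hence
isotropic, and $\int|B|^2e^{K|B|}d\nu<\infty$ for every $K$. A linear image of
$A$ is Gaussian (possibly degenerate) if and only if it has no kicks.

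The second fact is that
\begin{equation}\label{small}
\lim_{h\to0}\frac{\langle g(B_1)\rangle}{h}=\int g\,d\nu
\qquad\text{if $g$ is continuous and }|g(B)|\le K|B|^3e^{K|B|}.
\end{equation}
For bounded continuous $g$ vanishing near $0$, this is \cite[Cor.~8.9]{Sato}.
To remove the cutoff, note that
$\langle|B_1|^2e^{\eta\cdot B_1}\rangle=\nabla^2e^{hw(\eta)}=O(h)$. Summing
over the matrices $\eta$ with entries $\pm K$ gives
\begin{equation}\label{mom}
\big\langle|B_1|^2e^{K|B_1|}\big\rangle=O(h)\qquad\text{for every }K.
\end{equation}
Hence the regions $|B|<\epsilon$ and $|B|>1/\epsilon$ contribute $O(\epsilon)$
to both sides of (\ref{small}), uniformly in $h\le1$.

\section{Change of variables}

Write $Q=z\,d\,R$, with $z$ upper triangular and unipotent, $d$ positive
diagonal, and $R\in SO(N)$. By (\ref{Q}),
\[
X:=RAR^T=(zd)^{-1}\partial_t(zd)+(\partial_tR)R^T .
\]
The first term is upper triangular and the second is antisymmetric. Therefore
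\begin{equation}\label{iw}
\partial_t\ln d_s=X_{ss},\qquad \partial_tR=\theta(X)R,\qquad
\theta(X)=\sum_{k>p}X_{kp}\,(E_{kp}-E_{pk}),
\end{equation}
where $E_{kp}$ are the matrix units. Inside a cell $A$ is constant, so
\[
\partial_tX=V(X),\qquad V(X):=[\theta(X),X].
\]
This is the QR, or Toda, flow \cite{Sym}. It preserves $|X|$, because $\theta$
is antisymmetric. Let $B(\tau)$ be its solution with $B(0)=B$, and put
$\Phi(B)=\int_0^1B(\tau)\,d\tau$. The map $\Phi$ is smooth and, since $V$ is a
homogeneous quadratic polynomial,
\begin{equation}\label{Phi}
|\Phi(B)|\le|B|,\qquad \Phi(B)=B+\tfrac12V(B)+O(|B|^3).
\end{equation}

Let $C_j=RB_jR^T$, with $R$ taken at the beginning of the $j$th cell. By the
homogeneity of $V$, for $0\le\tau<1$,
\begin{equation}\label{cell}
X\big((j-1+\tau)h\big)=\frac{C_j(\tau)}{h},\qquad\text{so that}\qquad
\int_{(j-1)h}^{jh}X\,dt=\Phi(C_j).
\end{equation}

\section{Averaging over rotations}

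For a smooth function $G$ of a matrix $B$, denote
\[
\overline G(B)=\int_{SO(N)}G(OBO^T)\,dO,\qquad \dot G=V\cdot\nabla G,
\]
where $dO$ is the normalized Haar measure. Let $L_{kp}$ be the derivative
along the infinitesimal rotation $B\mapsto[E_{kp}-E_{pk},B]$. Then
\begin{equation}\label{L}
\dot G=\sum_{k>p}B_{kp}\,L_{kp}G,\qquad L_{kp}B_{kp}=B_{pp}-B_{kk}.
\end{equation}
The matrix $\eta_0$ enters through the sum
\begin{equation}\label{m}
\sum_{k>p}(B_{kk}-B_{pp})=2m,\qquad m:=\eta_0\cdot B .
\end{equation}
Haar measure is invariant, so $\overline{L_{kp}(B_{kp}G)}=0$. Expanding the
derivative and summing over $k>p$, we get
\begin{equation}\label{key}
\boxed{\ \overline{\dot G}=2\,\overline{mG}\ }
\end{equation}

\section{Isotropic $\delta$-processes}

The rotation in $C_j=RB_jR^T$ is determined by $B_1,\dots,B_{j-1}$, while
$B_j$ is isotropic and independent of them. Hence the $C_j$ are independent
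copies of $B_1$. By (\ref{cell}), the pieces of $X$ in different cells are
independent and identically distributed.

To compare one cell with the shift rule, put $u=\eta\cdot B$ and
\begin{equation}\label{f}
f_\eta(B)=e^{\eta\cdot\Phi(B)}-1-e^{u+m}+e^{m}.
\end{equation}
By (\ref{Phi}), $f_\eta$ grows at most exponentially, and near the origin
\[
f_\eta=\tfrac12\dot u-mu+O(|B|^3).
\]
The quadratic term has zero average by (\ref{key}). So (\ref{small}) applies
to $g=\overline{f_\eta}$. Since the law of $B_1$ and the measure $\nu$ are
isotropic, we conclude that
$\langle f_\eta(B_1)\rangle=h\int f_\eta\,d\nu+o(h)$. In view of (\ref{w}),
this says
\[
\big\langle e^{\eta\cdot\Phi(B_1)}\big\rangle
=1+h\Big(w(\eta+\eta_0)-w(\eta_0)+\int f_\eta\,d\nu\Big)+o(h).
\]

Now let $\eta(t)$ be a step function on $[0,T]$, and multiply these factors
over the cells. A bounded number of cells contain a discontinuity of $\eta(t)$
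or the endpoint $T$. Their factors lie between $\langle e^{-K|B_1|}\rangle$
and $\langle e^{K|B_1|}\rangle$, with $K=\max|\eta(t)|$, and tend to $1$ by
(\ref{mom}). This proves part (a) of the main result.

\begin{theorem}\label{main}
Let $A$ be an isotropic $\delta$-process with everywhere finite cumulant
function $w$, and let (\ref{Q}) be understood as in Section 2.

{\rm(a)} For every step function $\eta(t)$,
\[
\lim_{h\to0}\Big\langle\exp\int_0^T\eta(t)\cdot X(t)\,dt\Big\rangle
=\exp\int_0^Tw^{(X)}(\eta(t))\,dt,
\]
where
\begin{equation}\label{exact}
w^{(X)}(\eta)=w(\eta+\eta_0)-w(\eta_0)+r(\eta),\qquad
r(\eta)=\int f_\eta\,d\nu .
\end{equation}

{\rm(b)} The shift rule (\ref{shift}) holds for all matrices $\eta$ if and
only if the strain of $A$ is Gaussian.
\end{theorem}

To prove (b), suppose first that the strain is Gaussian. Then $\nu$-almost
every $B$ is a scalar matrix plus an antisymmetric one. The antisymmetric part
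equals $\theta(B)$, so $V(B)=0$ and $\Phi(B)=B$. Also $m=0$. Thus $f_\eta=0$
almost everywhere, and $r=0$.

For the converse, take the Laplacian of $r$ and use (\ref{Phi}):
\[
\nabla^2r(0)=\int\big(|\Phi(B)|^2-|B|^2e^m\big)\,d\nu
\le\int|B|^2\big(1-\overline{e^m}\big)\,d\nu .
\]
Setting $G=1$ in (\ref{key}) gives $\overline m=0$. By Jensen's inequality
$\overline{e^m}\ge1$, with equality only if $m$ vanishes on the whole orbit of
$B$. The orbit contains a matrix whose symmetric part is diagonal with
nondecreasing entries. There $m>0$ by (\ref{m}), unless the strain of $B$ is
zero. So $\nabla^2r(0)<0$ whenever the strain has kicks. This completes the
proof.

\section{The Lyapunov spectrum}

Convergence of Laplace transforms everywhere implies convergence of laws and
of moments. Thus, in the limit, $X$ is a $\delta$-process with the connected
correlators
\[
\langle X_{ij}(t_1)\cdots X_{kp}(t_n)\rangle_c
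=\frac{\partial^nw^{(X)}}{\partial\eta_{ij}\cdots\partial\eta_{kp}}(0)\;
\delta(t_2-t_1)\cdots\delta(t_n-t_1).
\]
By (\ref{iw}), $\ln d_s(t)=\int_0^tX_{ss}\,dt'$. Hence, for every real $n$,
\[
\langle d_s(t)^n\rangle=\exp\big(t\,w^{(X)}(nE_{ss})\big),
\]
and the law of large numbers gives the Lyapunov exponents
\begin{equation}\label{lam}
\lambda_s=\lim_{t\to\infty}\frac{\ln d_s(t)}t
=\frac{\partial w}{\partial\eta_{ss}}(\eta_0)
+\frac{\partial r}{\partial\eta_{ss}}(0).
\end{equation}
When $r=0$, these are the formulas of \cite{ISZ}.

\subsection{Gaussian process}

Let $w=a(\tr\eta)^2+b\tr\eta\eta^T+c\tr\eta^2$ and $D=b+c$. Here $\nu=0$, so
\[
\lambda_s=D(2s-1-N),\qquad
\langle X_{ss}(t)X_{kk}(t')\rangle_c=2(D\delta_{sk}+a)\,\delta(t-t').
\]

\subsection{Non-Gaussian process}

We first show that the remainder affects the Lyapunov exponents themselves.
Fix a symmetric traceless $S\ne0$ and $\beta>0$. Let $A$ consist of kicks
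$B=\beta\,OSO^T$ at the times of a unit-rate Poisson process, with independent
uniform rotations $O$. Then
\[
w(\eta)=\overline{e^{\eta\cdot B}}-1,\qquad
w^{(X)}(\eta)=\overline{e^{\eta\cdot\Phi(B)}}-1 .
\]
Since $|X|=|A|$, we have $|\lambda_s|\le\beta|S|$. This bound holds whatever
nonnegative pulses of unit area are used to smooth the kicks. The shift rule,
however, would give $\sum_s(\eta_0)_{ss}\lambda_s=\overline{me^m}$. This grows
exponentially with $\beta$, because $me^m\ge-1$ everywhere and $m/\beta$
exceeds a positive constant on an open set of rotations. So the rule gives a
wrong spectrum for large $\beta$, in every dimension $N\ge2$.

For $N=2$ and $S=\operatorname{diag}(-1,1)$ both answers are explicit. Here
$m=B_{22}=\beta\cos\phi$ with $\phi$ uniform. Also $\Phi(B)_{22}$ is the
logarithm of the length of the last row of $e^B$, which is
$\frac12\ln(\cosh2\beta+\sinh2\beta\cos\phi)$. Averaging over $\phi$, as is
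done for discrete products in \cite[Sec.~6]{ISZ2}, we find
\begin{equation}\label{ex}
\lambda_2=\ln\cosh\beta=\frac{\beta^2}2-\frac{\beta^4}{12}+\dots,\qquad
\frac{\partial w}{\partial\eta_{22}}(\eta_0)=\beta I_1(\beta)
=\frac{\beta^2}2+\frac{\beta^4}{16}+\dots,
\end{equation}
where $I_1$ is the modified Bessel function.

The applications in \cite{ISZ} use the third-order cumulants of a traceless
process, and we now show that at this order the rule is right. Let $B$ be
traceless and $\eta$ diagonal. We may assume $\tr\eta=0$, since adding a
scalar matrix to $\eta$ does not change $f_\eta(B)$. From
$\eta\cdot\Phi=u+\frac12\dot u+\frac16\ddot u+O(|B|^4)$, the cubic term of
$f_\eta$ is
\[
\tfrac16\ddot u+\tfrac12u\dot u-\tfrac12u^2m-\tfrac12um^2 .
\]
Applying (\ref{key}) to $G=u^2$, $G=\dot u$ and $G=um$, we reduce its average
to
\begin{equation}\label{cubic}
\tfrac16\big(\overline{um^2}-2\,\overline{u\dot m}\big),\qquad\text{where}\quad
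\dot m=\sum_{k>p}(k-p)\,B_{kp}(B_{kp}+B_{pk}).
\end{equation}

The functions $u$, $m$, $\dot m$ are unchanged by the reflection of a
coordinate axis, so we may average them over $O(N)$. An $O(N)$-invariant
tensor is a combination of products of Kronecker symbols \cite{Weyl}. Hence,
for traceless $\xi,\sigma,\chi$ with $\sigma$ and $\chi$ symmetric, the
$O(N)$-average has the form
\[
\overline{(\xi\cdot B)(\sigma\cdot B)(\chi\cdot B)}
=\kappa\;\xi\cdot(\sigma\chi+\chi\sigma),
\]
with $\kappa$ depending only on $B$. Take $(\xi,\sigma,\chi)$ equal to
$(\eta,\eta_0,\eta_0)$ and then to $(E_{kp},\eta,E_{kp}+E_{pk})$. This gives
\[
\overline{um^2}=2\kappa\sum_k\eta_{kk}(\eta_0)_{kk}^2,\qquad
\overline{u\dot m}=\kappa\sum_k\eta_{kk}\sum_p|k-p| .
\]
Since $\sum_p|k-p|=(\eta_0)_{kk}^2+(N^2-1)/4$ and $\tr\eta=0$, the expression
(\ref{cubic}) vanishes.

Thus $\overline{f_\eta}$ and its derivatives in the $\eta_{ss}$ are $O(|B|^4)$
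near the origin. They grow at most exponentially, and both bounds are locally
uniform in $\eta$. Integrating against $\nu$, we obtain the following.

\begin{theorem}\label{third}
In the setting of Theorem~\ref{main}, let $\tr A=0$. Then for diagonal $\eta$
\[
|r(\eta)|\le K\int|B|^4e^{K|B|}\,\nu(dB),
\]
and the same bound holds for each derivative of $r$ in the variables
$\eta_{ss}$. The constant $K$ depends only on $N$, on a bound for $|\eta|$, and
on the order of the derivative.
\end{theorem}

By (\ref{ex}), the power four cannot be raised in general.

For example, let $N=3$ and $\tr A=0$. For traceless diagonal $\eta$, isotropy
gives $w=D\sum\eta_{ss}^2-F\sum\eta_{ss}^3+\dots$, and by (\ref{LK}) the
omitted terms obey the bounds of Theorem~\ref{third}. Then (\ref{lam}) yields
\[
(\lambda_1,\lambda_2,\lambda_3)=(-2D-F,\ 2F,\ 2D-F)
+O\Big(\int|B|^4e^{K|B|}d\nu\Big).
\]
This is the asymmetric spectrum of \cite{ISZ}, now with an error bound.

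\section{The Jacobian}

We have not needed the Jacobian of \cite{ISZ}, but it follows at once from
Sections 3 and 4. The calculation is a shortened form of the one in
\cite[App.~A]{IKSZ}, and it involves no assumption on the statistics.

Let $h=T/n$, and let $Y_j=\Phi(C_j)$ be the cell integrals of $X$. Each $Y_j$
depends only on $B_1,\dots,B_j$, and conjugation by a rotation has determinant
one. So $\det(\partial Y/\partial B)=\prod_j\det\Phi'(C_j)$. The vector fields
$L_{kp}$ are divergence-free, so (\ref{L}) and (\ref{m}) give
$\operatorname{div}V=-2m$. By (\ref{Phi}),
\[
\det\Phi'(B)=1-m+O(|B|^2)=\exp\big(-\eta_0\cdot\Phi(B)+O(|B|^2)\big)
\]
for small $B$. Hence, when all the $B_j$ are small,
\begin{equation}\label{J}
J=\det\frac{\partial B}{\partial Y}
=\exp\Big(\int_0^T\tr(\eta_0X)\,dt+O\Big(\sum_j|B_j|^2\Big)\Big).
\end{equation}

For a continuous path $A(t)$ the error term is $O(h)$, and the limit $h\to0$
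gives exactly the Jacobian of \cite{ISZ}. For a $\delta$-process, however, the
mean of $\sum_j|B_j|^2$ tends to $T\,\nabla^2w(0)$, and a cell containing a
kick is never small. So the Jacobian for continuous paths cannot simply be
applied to white noise. This is the step at which the formal derivation loses
the remainder.

\section{Conclusion}

For isotropic $\delta$-processes with finite cumulant function, the statistics
of the Iwasawa variables follow from the independence of the cells and the
identity $\overline{\dot G}=2\,\overline{mG}$. The result is the exact formula
(\ref{exact}).

It reduces to the shift rule precisely when the strain is Gaussian. For
traceless processes with weak kicks, the shift rule still describes the
diagonal variables through the third order, so it captures the leading
asymmetry of the Lyapunov spectrum. For strong kicks the remainder must be
kept.

\end{document}
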